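# Differentially Private ERM in Every Norm: A Universal Lower Bound and the Large-Sample Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private ERM with convex losses that are Lipschitz in an arbitrary norm on $\mathbb R^p$. For $\epsilon\le1$ and $\delta\le(10^3n)^{-2}$ we prove three results.

First, no norm escapes the curse of dimensionality. When $\log(1/\delta)\le p$, the lower bound $\Omega(\min(1,\sqrt{p\log(1/\delta)}/(n\epsilon)))$ holds in every norm, with an absolute constant, even if the output is unconstrained.

Second, for $n\ge p/\epsilon$ we determine the minimax excess risk for every norm and every symmetric convex domain, up to a factor $O(\log^{5/2}(ep)\sqrt{\log(1/\delta)})$. It is $V/(n\epsilon)$, where $V$ is an explicit volume parameter.

Third, we give an algorithm for smaller samples that yields a dichotomy. At fixed small error and $\epsilon=1$, the hardest $p$-dimensional subspaces of an infinite-dimensional Banach space need $\tilde\Theta(\sqrt p)$ samples if the space has finite cotype, and $\Theta(p)$ samples otherwise. The exact rate of a general norm for $\sqrt p\ll n\epsilon\ll p$ remains open.

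## 1 Introduction

Empirical risk minimization (ERM) under differential privacy (DP) asks for a private approximate minimizer of

$$L(\theta;\mathcal D)=\frac1n\sum_{i=1}^n\ell(\theta;d_i),\qquad\theta\in\mathbb R^p,$$

where each loss is convex and Lipschitz. In Euclidean geometry the optimal excess risk is of order $\sqrt{p\log(1/\delta)}/(n\epsilon)$ (Bassily et al., 2014; Steinke and Ullman, 2016).

There are two natural ways to try to avoid the dependence on $p$. One is to drop the constraint on $\theta$. Our starting point, *Tight lower bounds for Differentially Private ERM* (Anonymous), addresses this option: it replaces linear losses by distance functions to obtain the same lower bound in the unconstrained case.

The other way is to change the norm. This option has been examined one family at a time, mostly for $\ell_q$ norms (Asi et al., 2021; Bassily et al., 2021; Lee et al.). Gopi et al. (2023) give an algorithm for general norms, but to our knowledge no lower bound of that generality was available. Two questions result. Is any norm easier than the Euclidean one? Which feature of a norm sets the price of privacy?

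### 1.1 Our contributions

Losses are convex and 1-Lipschitz in the given norm, and the comparator lies in its unit ball unless another domain is named. We assume $\epsilon\le1$ and $\delta\le(10^3n)^{-2}$, and write $\Lambda=\log(1/\delta)$.

- **The Euclidean norm is the easiest, up to a constant** (Theorem 3.3). In every norm the excess risk is $\Omega(\min\{1,\sqrt{p\min(p,\Lambda)}/(n\epsilon)\})$.
- **A volume determines the large-sample rate** (Theorem 4.4). Evaluate $k$ linear functions of norm at most one on the domain, and let $v_k^k$ be the largest possible volume of the image. Put $V=\max_k kv_k$. For every norm, every symmetric convex domain and $n\ge p/\epsilon$, the minimax risk lies between $cV/(n\epsilon)$ and $CV\log^{5/2}(ep)\sqrt\Lambda/(n\epsilon)$. The upper bound holds for all $n$.
- **Cotype determines the sample complexity at fixed accuracy** (Corollary 5.4). For the hardest $p$-dimensional subspaces of an infinite-dimensional Banach space, and $\epsilon=1$, it is either $\tilde\Theta(\sqrt p)$ or $\Theta(p)$.
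- **Population risk** (Theorem 5.6). For every norm and $n\ge p/\epsilon$, the minimax rate of private stochastic convex optimization is $\tilde\Theta(r_n+V/(n\epsilon))$, where $r_n$ is the Rademacher complexity of linear functions.

A tilde hides powers of $\log p$, $\log n$ and $\Lambda$. We make no claims about running time.

### 1.2 Our techniques

#### 1.2.1 Lower bounds

An arbitrary norm has no preferred coordinates in which to write a fingerprinting code. However, hard instances with nonlinear losses can be lifted from a quotient and extended from a subspace. By a theorem of Milman, every norm has a nearly Euclidean quotient of a subspace with at least half the dimension. The Euclidean bound therefore transfers with only a constant loss.

For the volume bound we use least absolute deviations regression, with labels drawn uniformly from the image that attains $V$. Maximality forces this image to have long chords, on average, in every coordinate direction. A private algorithm cannot locate a label within its chord.

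#### 1.2.2 Upper bounds

For large samples we add Gaussian noise to gradients, with the best covariance that does not depend on the data. The optimality condition for this covariance produces linear functions whose image has large volume, so the two bounds meet.

For small samples we locate a good solution in an auxiliary Euclidean norm, halving the distance to it in each phase. This norm may be badly distorted, but the distortion affects only the logarithmic number of phases. Each phase averages regularized minimizers over small subsamples. The bias is controlled by concentration of one gradient in the dual norm, so we need no strongly convex regularizer for the original norm.

### 1.3 Constrained and unconstrained

Our lower bounds for ERM allow any output in $\mathbb R^p$, while our algorithms stay inside the domain. So for $n\ge p/\epsilon$, removing the constraint gains at most logarithmic factors in any geometry. The volume bound uses a generalized linear model, which shows that in this regime such models are, up to logarithms, as hard as general convex losses.

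### 1.4 Related work

| Article | Norm | Excess risk |
|---|---|---|
| Bassily et al. (2014); Steinke and Ullman (2016) | $\ell_2$ | $\Theta(\sqrt{p\Lambda}/(n\epsilon))$ |
| Anonymous; Lee et al. | $\ell_2$; $\ell_q$ | $\Omega(\sqrt{p\Lambda}/(n\epsilon))$, unconstrained |
| Gopi et al. (2023) | any | $O(\sqrt{p\Gamma\Lambda}/(n\epsilon))$ |
| Theorem 3.3 | any | $\Omega(\sqrt{p\Lambda}/(n\epsilon))$, unconstrained |
| Theorem 4.4 | any | $\tilde\Theta(V/(n\epsilon))$ for $n\ge p/\epsilon$ |
| Theorem 5.3 | any | $\tilde O(r_t+tp/(n\epsilon)^2)$ for each $t\le n^2$ |

Table 1: Bounds for $\Lambda\le p$, each truncated at a constant. Here $\Gamma$ is the range over the unit ball of a function that is 1-strongly convex in the norm.

Talwar et al. (2014) introduced Gaussian width bounds for private ERM. Lee et al. use Lipschitz extension to remove constraints, and Voitovych et al. (2025) give further lower bounds for $\ell_q$ with $q>2$. Guzmán and Nemirovski (2015) use Euclidean sections to transfer oracle lower bounds.

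For linear queries, Hardt and Talwar (2010) and Nikolov et al. (2013) characterize the private error by volumes and determinants. Theorem 4.4 is a counterpart for convex optimization. Its geometric step, Lemma 4.3, is essentially a theorem of Dadush et al. (2018) on vector balancing, and we include a short proof.

Our algorithms also use known ideas. Lemma 4.2 follows the analysis of perturbed leaders (Rakhlin et al., 2012; Abernethy et al., 2014). Section 5 builds on localization (Feldman et al., 2020), subsample-and-aggregate (Nissim et al., 2007), and concentration of the gradient at the optimum (Carmon et al., 2024).

### 1.5 Roadmap

Section 2 fixes notation. Section 3 gives the universal lower bound, Section 4 the large-sample rate, and Section 5 the results for small samples and population risk. Appendix A states the outside results we use, and Appendix B contains the proofs.

## 2 Preliminary

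Let $\|\cdot\|$ be a norm on $\mathbb R^p$ with unit ball $B$, dual norm $\|\cdot\|_*$ and dual ball $B_*$. Euclidean norms are written $|\cdot|$. The domain $\mathcal C$ is an origin-symmetric convex body, with gauge $\|\cdot\|_{\mathcal C}$ and support function $h(x)=\max_{\theta\in\mathcal C}\langle x,\theta\rangle$. The letters $c,C$ denote positive absolute constants.

Throughout, $0<\epsilon\le1$ and $0\le\delta\le(10^3n)^{-2}$. Upper bounds involving $\Lambda$ assume $\delta>0$. We identify a record with its loss, which may be any convex 1-Lipschitz function on $\mathbb R^p$.

**Definition 2.1 (Differential privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in O]+\delta$ for all events $O$ and all datasets $\mathcal D,\mathcal D'$ differing in one record.

**Definition 2.2 (Minimax risks).** $\mathrm{Err}(n)$ is the infimum, over $(\epsilon,\delta)$-DP algorithms with output $\hat\theta\in\mathcal C$, of
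$$\sup_{\mathcal D}\ \mathbb E\,L(\hat\theta;\mathcal D)-\min_{\theta\in\mathcal C}L(\theta;\mathcal D).$$
For $\mathrm{Err}^{\rm unc}(n)$ the output may be any point of $\mathbb R^p$, and the supremum is over datasets that have a global minimizer in $\mathcal C$. Thus $\mathrm{Err}^{\rm unc}(n)\le\mathrm{Err}(n)$.

**Definition 2.3 (Shadow).** For $x_1,\dots,x_k\in B_*$, the set $\{(\langle x_1,\theta\rangle,\dots,\langle x_k,\theta\rangle):\theta\in\mathcal C\}$ is called a $k$-shadow.

**Definition 2.4 (Rademacher complexity and cotype).** With independent random signs $\sigma_i$, let
$$r_t=\max_{x_1,\dots,x_t\in B_*}\mathbb E\Big\|\frac1t\sum_{i=1}^t\sigma_ix_i\Big\|_*.$$
A norm has cotype $q\in[2,\infty)$ with constant $C_q$ if $(\sum_i\|\theta_i\|^q)^{1/q}\le C_q(\mathbb E\|\sum_i\sigma_i\theta_i\|^2)^{1/2}$ for all finite sequences $(\theta_i)$.

The sequence $tr_t$ is nondecreasing, and $r_t\ge1/\sqrt{2t}$ by Khintchine's inequality.

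## 3 A lower bound for every norm

We start from the Euclidean case with the distance loss. The rate is known. We prove it to have a precise parameter range and a hard distribution that does not depend on the algorithm. The proof uses fingerprinting (Bun et al., 2018; Dwork et al., 2015) and the group privacy step of Steinke and Ullman (2016).

**Lemma 3.1.** *Let $k\ge10^8$. There is a random dataset, each of whose losses is zero or of the form $|\theta-z|$ with $z\in\mathbb R^k$ and $|z|\le1$, on which every $(\epsilon,\delta)$-DP algorithm has expected excess risk at least $c\min\{1,\sqrt{k\min(k,\Lambda)}/(n\epsilon)\}$.*

The next lemma handles small dimensions here and supplies the lower bound of Section 4. Let $Z_{-i}$ be the projection of $Z\subset\mathbb R^k$ that deletes coordinate $i$, and set $\mathrm{vol}_0=1$.

**Lemma 3.2 (Long chords).** *Let $Z\subset\mathbb R^k$ be a convex body contained in a $k$-shadow, with $\mathrm{vol}_k(Z)\ge\rho\,\mathrm{vol}_{k-1}(Z_{-i})$ for every $i$. If $g$ is a positive integer with $g\le1/\epsilon$ and $kg\le n$, then $\mathrm{Err}^{\rm unc}(n)\ge kg\rho/(40n)$.*

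**Theorem 3.3 (Universal lower bound).** *For every norm on $\mathbb R^p$, with $\mathcal C=B$,*
$$\mathrm{Err}^{\rm unc}(n)\ \ge\ c\min\Big\{1,\frac{\sqrt{p\min(p,\Lambda)}}{n\epsilon}\Big\}.$$
*The bound holds on average over a random dataset that does not depend on the algorithm.*

**Remark 3.4.** For $\delta=0$ the bound is $c\min\{1,p/(n\epsilon)\}$, which the exponential mechanism attains in every norm (Proposition A.3). So when $\mathcal C=B$, the choice of norm matters only for approximate DP.

## 4 The large-sample rate

### 4.1 Two geometric parameters

**Definition 4.1.** Let $\xi$ be a standard Gaussian vector. Define
$$V=\max_{1\le k\le p}\ \max_{k\text{-shadows }Z}\ k\,\mathrm{vol}_k(Z)^{1/k},\qquad W=\min_{A\text{ invertible}}\ \big(\mathbb E\,h(A\xi)^2\big)^{1/2}\max_{x\in B_*}|A^{-1}x|.$$

Both are attained by compactness and are invariant under linear changes of coordinates. The parameter $W$ measures the smallest Gaussian noise that hides every possible gradient.

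**Lemma 4.2.** *Let $R:\mathbb R^p\to\mathbb R$ be a public convex function. There is an $(\epsilon,\delta)$-DP algorithm that minimizes $L(\cdot\,;\mathcal D)+R$ over $\mathcal C$ with expected excess at most $12W\sqrt\Lambda/(n\epsilon)$.*

**Lemma 4.3.** $W\le CV\log^{5/2}(ep)$.

### 4.2 Our result

**Theorem 4.4 (Large-sample rate).** *For every norm, every symmetric convex body $\mathcal C$ and every $n\ge p/\epsilon$,*
$$c\,\frac V{n\epsilon}\ \le\ \mathrm{Err}^{\rm unc}(n)\ \le\ \mathrm{Err}(n)\ \le\ C\log^{5/2}(ep)\sqrt\Lambda\ \frac V{n\epsilon}.$$
*The upper bound holds for every $n$.*

Together with Theorem 3.3, this identifies the norms that behave like the Euclidean norm at all sample sizes.

**Corollary 4.5.** *Let $\mathcal C=B$.*

1. *A family of norms satisfies $\mathrm{Err}(n)\le\mathrm{polylog}(p)\sqrt{p\Lambda}/(n\epsilon)$ for all admissible $n,\epsilon,\delta$ if and only if $V\le\sqrt p\,\mathrm{polylog}(p)$.*
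2. *Cotype $q$ implies $r_t\le CC_q\log(ep)\,t^{-1/q}$ and $V\le CC_q\log^{3/2}(ep)\,p^{1-1/q}$. In particular, norms with bounded cotype 2 constant satisfy the condition in part 1.*

**Example 4.6 (Spectral and Schatten norms).** Consider $m\times m$ matrices with the Schatten-$q$ norm, $2\le q\le\infty$, and $\mathcal C=B$. The dual ball lies in the Frobenius ball, so $A=I$ gives $W\le m^{3/2-1/q}$. The matrix units have dual norm one, so $B$ is itself an $m^2$-shadow. A standard Gaussian matrix lies in $4m^{1/2+1/q}B$ with probability at least $1/2$, and its density is at most one. Hence $V\ge cm^{3/2-1/q}$. For $n\ge m^2/\epsilon$ the risk is therefore $m^{3/2-1/q}/(n\epsilon)$, up to a factor $O(\sqrt\Lambda)$. The upper bound here also follows from Gopi et al. (2023).

## 5 Small samples

### 5.1 Localization

In this section $\mathcal C=B$. By John's theorem, fix a Euclidean norm with $\|\theta\|\le|\theta|\le\sqrt p\|\theta\|$. Put $J=\lceil\log_2(2pn)\rceil$ and $D_j=2^{-j}\sqrt p$.

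**Lemma 5.1.** *Let $F$ be convex and 1-Lipschitz, let $\Psi:B\to[0,a]$ be convex and continuous, and let $\alpha>0$. Let $\theta_0=0$, let $\theta_1,\dots,\theta_J\in B$ be random, and let $u_j$ minimize $F+R_j$ over $B$, where*
$$R_j(\theta)=\Psi(\theta)+\lambda_j|\theta-\theta_j|^2,\qquad\lambda_j=\alpha/D_j^2.$$
*If $\mathbb E|\theta_{j+1}-u_j|^2\le D_{j+1}^2$ for all $j<J$, then $\mathbb EF(\theta_J)-\min_BF\le J\alpha+a+1/n$.*

The next lemma shows that a small sample suffices for one phase.

**Lemma 5.2.** *Let $\mathcal P$ be a distribution over losses with mean $F$. Let $R$ be continuous on $B$, with $R-\lambda|\cdot|^2$ convex for some $\lambda>0$, and let $u$ minimize $F+R$ over $B$. Draw $S\sim\mathcal P^t$. If $\hat\theta\in B$ has expected excess at most $\eta$ for $L(\cdot\,;S)+R$, then $\lambda\,\mathbb E|\hat\theta-u|^2\le\eta+4r_t$.*

### 5.2 Our result

**Theorem 5.3.** *(a) For every norm and every integer $1\le t\le n^2$,*
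$$\mathrm{Err}(n)\le CJ\Big(r_t+\frac{Jtp\Lambda}{n^2\epsilon^2}\Big).$$
*(b) Suppose that for some $q\ge2$ and $\kappa>0$ there is a continuous $\psi:B\to[0,1]$ with*
$$\psi(s\theta+(1-s)\theta')\le s\psi(\theta)+(1-s)\psi(\theta')-\kappa s(1-s)\|\theta-\theta'\|^q$$
*for all $\theta,\theta'\in B$ and $s\in[0,1]$. Then $\mathrm{Err}(n)\le CJ\big(Jp\Lambda/(\kappa n^2\epsilon^2)\big)^{1/q}$.*

Part (a) matches the universal lower bound, up to logarithms, at fixed accuracy whenever the cotype is finite.

**Corollary 5.4 (Dichotomy).** *Let $\mathcal X$ be an infinite-dimensional real Banach space, and fix $\alpha>0$ below a small absolute constant. Take $\epsilon=1$ and $\delta=(10^3n)^{-2}$. Let $N(p)$ be the largest value, over $p$-dimensional subspaces of $\mathcal X$, of the least $n$ with $\mathrm{Err}(n)\le\alpha$. As $p\to\infty$:*

- *If $\mathcal X$ has cotype $q<\infty$, then $\Omega(\sqrt p)\le N(p)\le O(\sqrt p\,\log^{q+3/2}p)$.*
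- *Otherwise $N(p)=\Theta(p)$.*

*The implied constants may depend on $\mathcal X$, $q$ and $\alpha$.*

**Remark 5.5.** The exponent in Theorem 5.3(b) cannot be improved. For $2\le q<\infty$, the $\ell_q$ norm satisfies the hypothesis with $\psi=\|\cdot\|_q^q$ and $\kappa$ depending only on $q$. It has $\mathrm{Err}^{\rm unc}(n)\ge c(p/(n\epsilon)^2)^{1/q}$ whenever $\sqrt p\le n\epsilon\le p$ (Appendix B.11).

Localization also converts empirical guarantees into population guarantees. Let $\mathrm{Pop}(n)$ be the minimax expected excess population risk over $B$ of $(\epsilon,\delta)$-DP algorithms that receive $n$ i.i.d. losses and output a point of $B$.

**Theorem 5.6.** *For every norm and every $n\ge p/\epsilon$,*
$$c\Big(r_n+\frac V{n\epsilon}\Big)\le\mathrm{Pop}(n)\le CJ^2\Big(r_n+\log^{5/2}(ep)\sqrt\Lambda\,\frac V{n\epsilon}\Big).$$

## 6 Conclusion

Neither changing the norm nor removing the constraint improves on the Euclidean rate for general convex losses. For $n\ge p/\epsilon$, a single volume determines the rate in every geometry up to logarithms. At fixed accuracy, finite cotype separates the Banach spaces that need about $\sqrt p$ samples from those that need about $p$.

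We have not determined the rate of every individual norm when $\sqrt p\ll n\epsilon\ll p$. The exact dependence on $\delta$ in Theorem 4.4 and efficient implementations for general norms are also left open.

## References

J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.

Anonymous. Tight lower bounds for differentially private ERM. Manuscript under review.

H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML, 2021.

R. Bassily, C. Guzmán, A. Nandi. Non-Euclidean differentially private stochastic convex optimization. COLT, 2021.

R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.

M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. SIAM J. Comput., 2018.

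D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. AISTATS, 2024.

D. Dadush, A. Nikolov, K. Talwar, N. Tomczak-Jaegermann. Balancing vectors in any norm. FOCS, 2018.

E. de Klerk, M. Laurent. Comparison of Lasserre's measure-based bounds for polynomial optimization to bounds obtained by simulated annealing. Math. Oper. Res., 2018.

C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.

S. Gopi, Y. T. Lee, D. Liu, R. Shen, K. Tian. Private convex optimization in general norms. SODA, 2023.

C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.

M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

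Y. T. Lee, D. Liu, Z. Lu. The power of sampling: dimension-free risk bounds in private ERM. arXiv:2105.13637.

B. Maurey, G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. Studia Math., 1976.

V. Milman. Almost Euclidean quotient spaces of subspaces of a finite-dimensional normed space. Proc. AMS, 1985.

V. Milman, G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer, 1986.

A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.

K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. NeurIPS, 2012.

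T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.

K. Talwar, A. Thakurta, L. Zhang. Private empirical risk minimization beyond the worst case: the effect of the constraint set geometry. arXiv:1411.5417, 2014.

S. Voitovych, M. Haghifam, I. Attias, G. K. Dziugaite, R. Livni, D. M. Roy. On traceability in $\ell_p$ stochastic convex optimization. 2025.

## A Additional background knowledge

**Proposition A.1 (Group privacy).** On datasets differing in at most $g$ records, an $(\epsilon,\delta)$-DP algorithm satisfies the inequality of Definition 2.1 with parameters $(g\epsilon,\,ge^{g\epsilon}\delta)$.

**Proposition A.2 (Gaussian composition; Bun and Steinke, 2016).** Let $\epsilon\le1$ and $0<\delta\le1/e$. Release $T$ adaptively chosen vectors, the $t$-th with Euclidean sensitivity at most $\Delta_t$ and noise $\mathcal N(0,s_t^2I)$, where $s_t=3\Delta_t\sqrt{T\Lambda}/\epsilon$. The result is $\epsilon^2/(18\Lambda)$-zCDP, and hence $(\epsilon,\delta)$-DP.

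**Proposition A.3 (Bassily et al., 2014; de Klerk and Laurent, 2018).** Sampling from the density proportional to $\exp(-n\epsilon L(\theta;\mathcal D)/4)$ on $B$ is $\epsilon$-DP and has expected excess risk at most $4p/(n\epsilon)$.

**Theorem A.4 (Milman, 1985).** There is an absolute constant $c_0>0$ with the following property. For every norm on $\mathbb R^p$ there are a subspace $E$, an integer $k\ge p/2$ and a linear map $Q:E\to\mathbb R^k$ such that $|Qy|\le\|y\|$ on $E$, and $Q(B\cap E)$ contains the centered Euclidean ball of radius $c_0$.

**Theorem A.5 (Pisier's $K$-convexity bound; see Pisier, 1989, and Milman and Schechtman, 1986).** Let $Y$ be a $p$-dimensional normed space. Let $\xi_1,\dots,\xi_t$ be independent standard Gaussians, or independent random signs. Every $f\in L_2(Y)$ satisfies
$$\Big\|\sum_i\xi_i\,\mathbb E[\xi_if]\Big\|_{L_2(Y)}\le K_p\|f\|_{L_2(Y)},\qquad K_p=C\log(ep).$$

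**Theorem A.6 (Maurey and Pisier, 1976).** A Banach space with no finite cotype contains, for every $p$, a $p$-dimensional subspace with coordinates in which $\|\theta\|_\infty\le\|\theta\|\le2\|\theta\|_\infty$.

## B Omitted proofs

### B.1 Proof of Lemma 3.1

Set
$$M=\min\{\Lambda/2,\,k/10^8\},\quad g=\min\{n,\lfloor M/\epsilon\rfloor\},\quad m=\min\big\{\lfloor n/g\rfloor,\lfloor\sqrt{k/M}/3200\rfloor\big\}.$$
All three are at least 1, and $n\ge mg\ge c\min\{n,\sqrt{kM}/\epsilon\}$.

Let $\mu,\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors in $\mathbb R^k$, and put $y_i=\mu+\xi_i/100$. Let $\Pi$ be the projection onto the Euclidean unit ball, and put $z_i=\Pi(y_i/\sqrt k)$ and $z=\Pi(\mu/\sqrt k)$. The dataset has $g$ copies of each loss $|\theta-z_i|$, and its remaining losses are zero. Let $\hat\theta$ be the output and $v=\Pi(\hat\theta)$.

The posterior mean of $\mu$ given $y_1,\dots,y_m$ is $\sum_iy_i/(m+10^{-4})$. Since $v$ depends on $\mu$ only through the $y_i$, we have $\mathbb E\langle v,\sum_iy_i\rangle=(m+10^{-4})\mathbb E\langle v,\mu\rangle$. Equivalently,
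$$\mathbb E\langle v,\mu\rangle=100\sum_i\mathbb E\langle v,\xi_i\rangle.\tag{1}$$

Replacing the $i$-th group by zero losses makes the output independent of $\xi_i$. Proposition A.1, with $g\epsilon\le M\le\Lambda/2$, therefore gives for $s>0$
$$\Pr[\langle v,\xi_i\rangle>s]\le\min\{1,e^{M-s^2/2}\}+g\sqrt\delta\,\Pr[|\xi_i|>s].$$
The last factor appears because the event is empty when $|\xi_i|\le s$. Integrating gives $\mathbb E\langle v,\xi_i\rangle\le4\sqrt M+g\sqrt{\delta k}$. By (1),
$$\mathbb E\langle v,\mu\rangle\le400m\sqrt M+100n\sqrt{\delta k}\le\sqrt k/4.$$

On the other hand, with $r=|\mu|/\sqrt k$,
$$\mathbb E\langle z,\mu\rangle=\sqrt k\,\mathbb E\min(r,r^2)\ge\sqrt k\,(\mathbb Er-1/4)\ge\sqrt k/2.$$
Cauchy–Schwarz now gives $\mathbb E|z-v|^2\ge1/16$. As $|z-v|\le2$, we get $\mathbb E|\hat\theta-z|\ge\mathbb E|v-z|\ge1/32$. Also $\mathbb E|z_i-z|\le1/100$. By the triangle inequality,
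$$\mathbb E[L(\hat\theta;\mathcal D)-L(z;\mathcal D)]\ge\frac{mg}n\Big(\frac1{32}-\frac2{100}\Big)\ge\frac{mg}{100n}.\qquad\square$$

### B.2 Proof of Lemma 3.2

Let $x_1,\dots,x_k$ define the shadow, and draw $y$ uniformly from $Z$. Take $g$ copies of each loss $|\langle x_i,\theta\rangle-y_i|$, and let the remaining losses be zero. The global minimum is zero and is attained in $\mathcal C$.

Fix $i$. Given $y_{-i}$, the label $y_i$ is uniform on an interval of some length $w=w(y_{-i})$. The density of $y_{-i}$ is $w/\mathrm{vol}_k(Z)$, so by Cauchy–Schwarz
$$\mathbb Ew=\frac{\int_{Z_{-i}}w^2}{\mathrm{vol}_k(Z)}\ge\frac{\mathrm{vol}_k(Z)}{\mathrm{vol}_{k-1}(Z_{-i})}\ge\rho.$$

Condition on $y_{-i}$. If the $i$-th group is replaced by zero losses, the output is independent of $y_i$. In that run the event $|\langle x_i,\hat\theta\rangle-y_i|\le w/20$ has probability at most $1/10$. By Proposition A.1, its probability in the true run is at most $e/10+en\delta\le1/2$. Hence
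$$\mathbb E|\langle x_i,\hat\theta\rangle-y_i|\ge\rho/40.\tag{2}$$
Multiply by $g/n$ and sum over $i$. $\square$

### B.3 Proof of Theorem 3.3

If $p<2\cdot10^8$, apply Lemma 3.2 with $k=1$, $Z=[-1,1]$ and $g=\min\{n,\lfloor1/\epsilon\rfloor\}$. This gives $c\min\{1,1/(n\epsilon)\}$, which suffices.

Otherwise take $E,Q,k$ from Theorem A.4. In the dataset of Lemma 3.1, keep the zero losses and replace each loss $|\theta-z|$ by
$$\ell(\theta;z)=\tfrac12\inf_{y\in E}\big\{|Qy-c_0z|+2\|\theta-y\|\big\}.$$
This function is convex and 1-Lipschitz on $\mathbb R^p$.

Let $\pi(\theta)$ be a measurably chosen point of $E$ nearest to $\theta$. For every $y\in E$,
$$\|y-\pi(\theta)\|\le\|y-\theta\|+\|\theta-\pi(\theta)\|\le2\|\theta-y\|.$$
Therefore $\ell(\theta;z)\ge\frac12|Q\pi(\theta)-c_0z|$, with equality for $\theta\in E$. Writing $L_2$ for the Euclidean objective, we obtain
$$L(\theta;\mathcal D)\ge\tfrac{c_0}2L_2\big(Q\pi(\theta)/c_0\big),$$
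again with equality on $E$.

The function $L_2$ has a minimizer in the Euclidean unit ball, and $c_0$ times this point lies in $Q(B\cap E)$. So $L$ has a global minimizer in $B$, and $\min L=\frac{c_0}2\min L_2$. The point $Q\pi(\hat\theta)/c_0$ is a private output for the Euclidean problem, and Lemma 3.1 finishes the proof. In both cases the random dataset does not depend on the algorithm. $\square$

### B.4 Proof of Lemma 4.2

Choose coordinates in which $|x|\le1$ on $B_*$ and $\mathbb Eh(\xi)^2=W^2$. For $\theta\in\mathcal C$ we have $h(\xi)\ge|\langle\xi,\theta\rangle|$, so $|\theta|\le W$. Thus $h$ is $W$-Lipschitz.

Let $G$ be a data-independent bound on the Euclidean norm of subgradients of $L+R$ on $\mathcal C$. Put $s=6\sqrt{T\Lambda}/(n\epsilon)$, with $T$ large enough that $s\ge G$. For $0\le t\le T$ define
$$\Phi_t(y)=\mathbb E\,h\big(y+s\sqrt{2T-t}\,\xi\big).$$
The gradient of $\Phi_t$ is an average of points of $\mathcal C$. It is $W/(s\sqrt T)$-Lipschitz, since $\Phi_t$ smooths a $W$-Lipschitz function with standard deviation at least $s\sqrt T$.

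Start from $y_0=0$. For $t=1,\dots,T$, set
$$\theta_t=\nabla\Phi_{t-1}(y_{t-1}),\qquad y_t=y_{t-1}-x_t+s\xi_t.$$
Here $x_t$ is a subgradient of $L+R$ at $\theta_t$, formed from a fixed selection for each loss, and $\xi_t$ is a fresh Gaussian vector. Output the average of the $\theta_t$. Each $x_t$ has sensitivity $2/n$, so Proposition A.2 gives privacy.

Averaging over $\xi_t$,
$$\mathbb E_{\xi_t}\Phi_t(y_t)=\Phi_{t-1}(y_{t-1}-x_t)\le\Phi_{t-1}(y_{t-1})-\langle x_t,\theta_t\rangle+\frac{WG^2}{2s\sqrt T}.$$
Let $\theta^*$ be a minimizer over $\mathcal C$. Then $\Phi_T(y)\ge\langle y,\theta^*\rangle$ and $\Phi_0(0)\le s\sqrt{2T}\,W$. Summing over $t$,
$$\mathbb E\sum_t\langle x_t,\theta_t-\theta^*\rangle\le s\sqrt{2T}\,W+\frac{WG^2\sqrt T}{2s}\le2sW\sqrt T.$$
By convexity the expected excess is at most $2sW/\sqrt T=12W\sqrt\Lambda/(n\epsilon)$. $\square$

### B.5 Proof of Lemma 4.3

Use the coordinates of B.4, so that $A=I$ is optimal in Definition 4.1. The function $\nu(A)=(\mathbb Eh(A\xi)^2)^{1/2}$ is a norm on matrices. Let $\mathcal S$ be the convex hull of $\{xx^\top:x\in B_*,\,|x|=1\}$.

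**The optimality condition.** The one-sided derivative of $\max_{x\in B_*}|A^{-1}x|$ at $I$ in direction $H$ is $-\min_{\Sigma\in\mathcal S}\langle\Sigma,H\rangle$. Optimality therefore gives
$$\max_{Y\in\partial\nu(I)}\langle Y,H\rangle\ge W\min_{\Sigma\in\mathcal S}\langle\Sigma,H\rangle\qquad\text{for all }H.$$
So the compact convex sets $\partial\nu(I)$ and $W\mathcal S$ cannot be strictly separated, and they intersect. We obtain $\Sigma\in\mathcal S$ with $W\,\mathrm{tr}(\Sigma A)\le\nu(A)$ for every $A$.

By duality, choose $f$ with $\mathbb Eh(f)^2=1$ and $\mathbb E\langle f,\Sigma\xi\rangle=(\mathbb E\|\Sigma\xi\|_{\mathcal C}^2)^{1/2}$. Put $A=\mathbb E[f\xi^\top]$. Theorem A.5 gives $\nu(A)\le K_p$, so
$$\big(\mathbb E\|\Sigma\xi\|_{\mathcal C}^2\big)^{1/2}=\mathrm{tr}(\Sigma A)\le K_p/W.\tag{3}$$

**A large section.** The eigenvalues $s_1\ge\dots\ge s_p\ge0$ of $\Sigma$ sum to one, so some $k$ has $ks_k\ge1/\log(ep)$. Let $P$ be the orthogonal projection onto the span $E$ of the top $k$ eigenvectors.

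By Jensen's inequality, the upper bound in (3) also holds for $\Sigma P\xi$. By Markov's inequality, this vector lies in $(2K_p/W)(\mathcal C\cap E)$ with probability at least $3/4$. Its density on $E$ is at most $(\sqrt{2\pi}\,s_k)^{-k}$. Hence
$$\mathrm{vol}_k(\mathcal C\cap E)^{1/k}\ge0.9\,s_kW/K_p.$$

**A large determinant.** Draw $x_1,\dots,x_k\in B_*$ independently from a distribution with second moment $\Sigma$. In an orthonormal basis of $E$,
$$\mathbb E\det(Px_1,\dots,Px_k)^2=k!\,s_1\cdots s_k\ge(ks_k/e)^k.$$
Fix vectors attaining at least this value. Their shadow contains the image of $\mathcal C\cap E$, whose volume is $|\det(Px_1,\dots,Px_k)|\,\mathrm{vol}_k(\mathcal C\cap E)$. Thus
$$V\ge k\sqrt{ks_k/e}\cdot\frac{0.9\,s_kW}{K_p}\ge\frac W{2K_p\log^{3/2}(ep)}.\qquad\square$$

### B.6 Proof of Theorem 4.4

The upper bound follows from Lemmas 4.2 and 4.3.

For the lower bound, let the $k$-shadow $Z$ attain $V$. For $k\ge2$ each $Z_{-i}$ is a $(k-1)$-shadow, so
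$$\frac{\mathrm{vol}_k(Z)}{\mathrm{vol}_{k-1}(Z_{-i})}\ge\frac{(V/k)^k}{(V/(k-1))^{k-1}}\ge\frac V{ek}.$$
For $k=1$ the ratio is $V$. Apply Lemma 3.2 with $\rho=V/(ek)$ and $g=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$, noting that $kg\le p/\epsilon\le n$. This gives $\mathrm{Err}^{\rm unc}(n)\ge V/(80e\,n\epsilon)$. $\square$

### B.7 Proof of Corollary 4.5

Part 1 follows from Theorem 4.4. For the "only if" direction, take $n=p$, $\epsilon=1$ and $\delta=(10^3p)^{-2}$.

For part 2, fix $x_1,\dots,x_t\in B_*$. Choose $f$ with $\mathbb E\|f\|^2=1$ that attains the $L_2$ norm of $\sum_i\sigma_ix_i$ by duality, and put $\theta_i=\mathbb E[\sigma_if]$. Hölder's inequality, cotype and Theorem A.5 give
$$\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|_*\le\sum_i\langle x_i,\theta_i\rangle\le t^{1-1/q}\Big(\sum_i\|\theta_i\|^q\Big)^{1/q}\le t^{1-1/q}C_qK_p.$$
This bounds $r_t$. For the $k$-shadow $Z$ of $x_1,\dots,x_k$, Urysohn's inequality and the contraction principle give
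$$k\,\mathrm{vol}_k(Z)^{1/k}\le C\,\mathbb E\Big\|\sum_i\xi_ix_i\Big\|_*\le C\sqrt{\log(ek)}\;kr_k,$$
where the $\xi_i$ are scalar standard Gaussians. This bounds $V$. $\square$

### B.8 Proofs of Lemmas 5.1 and 5.2

**Lemma 5.1.** Let $u_{-1}$ minimize $F$ over $B$, so that $|u_{-1}-\theta_0|\le D_0$. Comparing $u_j$ with $u_{j-1}$ in the $j$-th objective gives
$$\mathbb E(F+\Psi)(u_j)\le\mathbb E(F+\Psi)(u_{j-1})+\lambda_j\mathbb E|u_{j-1}-\theta_j|^2\le\mathbb E(F+\Psi)(u_{j-1})+\alpha.$$
Summing gives $\mathbb EF(u_{J-1})\le\min_BF+a+J\alpha$. Finally, $\mathbb E\|\theta_J-u_{J-1}\|\le D_J\le1/n$. $\square$

**Lemma 5.2.** We use the optimality of $u$ and the interchange of expectation and subdifferential for Lipschitz convex functions. They give subgradients $x(\ell)\in\partial\ell(u)\subseteq B_*$ whose mean $\bar x$ satisfies
$$R(\theta)-R(u)\ge-\langle\bar x,\theta-u\rangle+\lambda|\theta-u|^2\qquad(\theta\in B).$$
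Let $\bar x_S$ be their average over $S$. Since $L(\theta;S)-L(u;S)\ge\langle\bar x_S,\theta-u\rangle$ and $\|\theta-u\|\le2$,
$$\lambda|\theta-u|^2\le\big[L(\theta;S)+R(\theta)\big]-\big[L(u;S)+R(u)\big]+2\|\bar x_S-\bar x\|_*.$$
Set $\theta=\hat\theta$ and take expectations. Symmetrization gives $\mathbb E\|\bar x_S-\bar x\|_*\le2r_t$. $\square$

### B.9 Proof of Theorem 5.3

**The algorithm.** We apply Lemma 5.1 with $F=L(\cdot\,;\mathcal D)$. In phase $j$, for a $t$-tuple $S$ of losses, let $u(S)$ minimize $L(\cdot\,;S)+R_j$ over $B$. Let $\bar u$ be the exact mean of $u(S)$ when $S$ is drawn from $\mathcal D$ with replacement. Let $\theta_{j+1}$ be the Euclidean projection onto $B$ of $\bar u+\mathcal N(0,s_j^2I)$.

**Privacy.** Suppose $S$ and $S'$ differ in one entry, and put $d=u(S)-u(S')$. Adding the two strong convexity inequalities gives
$$2\lambda_j|d|^2\le2\|d\|/t.\tag{4}$$
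Let $b$ be a bound on $\|d\|$ valid for all such pairs and all centers $\theta_j$. Then $|d|\le\sqrt{b/(\lambda_jt)}$.

A given record of $\mathcal D$ occurs in $S$ an expected $t/n$ times. Replacing its occurrences one at a time shows that $\bar u$ has sensitivity at most
$$\Delta_j=\frac tn\sqrt{\frac b{\lambda_jt}}=\frac{D_j}n\sqrt{\frac{bt}\alpha}.$$
Taking $s_j=3\Delta_j\sqrt{J\Lambda}/\epsilon$ makes the algorithm private by Proposition A.2.

**Accuracy.** By Jensen's inequality and Lemma 5.2 with $\eta=0$, conditionally on $\theta_j$,
$$\mathbb E|\theta_{j+1}-u_j|^2\le\frac{4r_t}{\lambda_j}+ps_j^2=\frac{D_j^2}\alpha\Big(4r_t+\frac{9Jbtp\Lambda}{n^2\epsilon^2}\Big).$$
This is at most $D_{j+1}^2$ provided
$$\alpha\ge16r_t+\frac{36Jbtp\Lambda}{n^2\epsilon^2}.\tag{5}$$
If also $t\le n^2$, then $\alpha\ge1/n$. Lemma 5.1 then gives $\mathrm{Err}(n)\le(J+1)\alpha+a$.

**Part (a).** Take $\Psi=0$, $a=0$ and $b=2$, with equality in (5).

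**Part (b).** The hypothesis at two opposite unit vectors shows $\kappa\le1$. Put $t=\lfloor n^2\epsilon^2/(Jp\Lambda)\rfloor$. If $t=0$, the claim follows from $\mathrm{Err}(n)\le1$. Otherwise set $a=(\kappa t)^{-1/q}$ and $\Psi=a\psi$.

Uniform convexity adds $2a\kappa\|d\|^q$ to the left side of (4). Hence $\|d\|\le(a\kappa t)^{-1/(q-1)}=a$, and we may take $b=a$.

To bound $r_t$, fix $x_i\in B_*$ and put $x_\sigma=t^{-1}\sum_i\sigma_ix_i$. Let $\theta_\sigma$ maximize $\langle x_\sigma,\theta\rangle-a\psi(\theta)$ over $B$. The same stability argument shows that flipping one sign moves $\theta_\sigma$ by at most $a$ in norm. So $\mathbb E\,\sigma_i\langle x_i,\theta_\sigma\rangle\le a/2$, and
$$\mathbb E\|x_\sigma\|_*\le a+\mathbb E\langle x_\sigma,\theta_\sigma\rangle\le3a/2.$$
Thus $\alpha=60a$ satisfies (5), which proves the claim. $\square$

### B.10 Proof of Corollary 5.4

Theorem 3.3 gives $N(p)=\Omega(\sqrt p)$ once $\alpha$ is below its constant. Proposition A.3 gives $N(p)\le\lceil4p/\alpha\rceil$.

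Suppose $\mathcal X$ has cotype $q$. Every subspace inherits its constant. For $n\le p$, both $J$ and $\Lambda$ are $O(\log p)$. By Corollary 4.5, some $t=O(\log^{2q}p)$ makes the first term in Theorem 5.3(a) at most $\alpha/2$. Some $n=O(\sqrt{tp\log^3p})$ does the same for the second term. For large $p$ these choices satisfy $t\le n^2$ and $n\le p$.

Otherwise take the subspace of Theorem A.6. For $n\le p$, the first $n$ coordinate functionals have a shadow containing $[-1/2,1/2]^n$. Lemma 3.2 with $k=n$ and $g=\rho=1$ gives $\mathrm{Err}(n)\ge1/40$. Hence $N(p)>p$ when $\alpha<1/40$. $\square$

### B.11 Details of Remark 5.5

Let $m=\lfloor(n\epsilon)^2/p\rfloor$, so that $1\le m\le\min(n,p)$. Form $m$ disjoint blocks of $\lfloor p/m\rfloor$ coordinates. Give each block its own $\lfloor n/m\rfloor$ records, drawn independently from the hard distribution of Theorem 3.3. Fill the dataset with zero losses.

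Given the other blocks, the algorithm is private on each block. Since $\sqrt{\lfloor p/m\rfloor}\ge c\,n\epsilon/m$, its expected excess risk on each block's own objective is at least a constant.

Now rescale each loss to $\tau\ell(\theta/\tau)$ with $\tau=m^{-1/q}$. The Lipschitz constants are unchanged, and the joint minimizer lies in the $\ell_q$ unit ball. The blocks hold at least half the records, so the total excess risk is at least $cm^{-1/q}$. $\square$

### B.12 Proof of Theorem 5.6

**Upper bound.** If $n<J$, the bound is trivial because $r_n\ge1/\sqrt{2n}$. Otherwise form $J$ disjoint batches of size $m=\lfloor n/J\rfloor$. Use Lemma 5.1 with $F$ the population loss and $\Psi=0$.

In phase $j$, obtain $\theta_{j+1}$ by running Lemma 4.2 on a fresh batch with the public function $R_j$. Each record is used in only one phase, so the procedure is private. Each call has expected excess at most $\eta=12W\sqrt\Lambda/(m\epsilon)$.

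By Lemma 5.2, the choice $\alpha=4(\eta+4r_m)$ meets the hypothesis of Lemma 5.1. Finally, $m\ge n/(2J)$ and $r_m\le(n/m)r_n$, and Lemma 4.3 bounds $W$.

**The privacy term.** Take $Z$ and $\rho$ from B.6, and draw $y$ uniformly from $Z$. Give each loss $|\langle x_i,\theta\rangle-y_i|$ probability $1/(2n\epsilon)$, and put the remaining mass on the zero loss.

With probability at least $1/2$, the $i$-th loss occurs at most $1/\epsilon$ times in the sample. The sampled indices are independent of $y$. Conditioning on them, the proof of (2) applies on this event and gives $\mathbb E|\langle x_i,\hat\theta\rangle-y_i|\ge\rho/80$. Hence $\mathrm{Pop}(n)\ge V/(160e\,n\epsilon)$.

**The statistical term.** Let $x_1,\dots,x_n$ attain $r_n$. Draw independent signs $\sigma_{il}$ for $i\le n$ and $l\le8$. Let the population be uniform on the $8n$ losses $-\sigma_{il}\langle x_i,\theta\rangle$.

Since $\mathbb E|\sum_l\sigma_{il}|\ge2$, Jensen's inequality shows that the expected minimum over $B$ is at most $-r_n/4$. The sample reveals at most $n$ signs, and the others are independent of the output. So the expected population loss of any output in $B$ is at least $-nr_n/(8n)$. Therefore $\mathrm{Pop}(n)\ge r_n/8$. $\square$
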